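# Narrow MMD GAN: How Many Outputs an Adversarially Learned Kernel Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

MMD GAN compares two distributions by maximizing the squared maximum mean discrepancy (MMD) over a critic network with $h$ outputs, where $h$ is chosen by hand. We ask what fraction of the loss of an arbitrarily wide critic is retained with $h$ outputs, in the worst case over data, input dimension and hidden layers. For the Gaussian kernel and losses of at least $\varepsilon$, the answer is $(1+\Theta(\ell^2/h))^{-1/2}$, where $\ell=\log(4/\varepsilon)$. A width of order $\log^2(1/\varepsilon)$ is therefore necessary and sufficient. For $h\ge 8\ell^2/\pi^2$ the fraction is asymptotically $\frac12(1+e^{-4\ell^2/(\pi^2h)})$, and we also find its exact asymptotics for $h=o(\ell^2)$. For Gaussian and Matérn kernels we compute the best constant between any two widths. With the Laplace kernel, a single output always retains $\sqrt{e/2\pi}\approx 66\%$ of the loss. Finally, among all scale mixtures of Gaussian kernels, we characterize those for which one output retains a constant fraction.

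## 1 Introduction

An adversarial generative model is trained against a critic, and the class of critics determines the loss that the generator minimizes. In Wasserstein GAN (WGAN) [1] the critic returns one number. In MMD GAN, due to Li, Chang, Cheng, Yang and Póczos [2], it returns a vector in $\mathbb R^h$, and real and generated samples are compared there by kernel MMD [3]. We call $h$ the *width* of the critic.

Practice varies. The experiments in [2] use $h=16$, $64$ or $128$, with larger values for harder datasets. Later MMD GANs were trained with $16$ outputs [4] and with a single output [5]. It is clear that the optimized loss cannot decrease with $h$. It is less clear whether a generator that fools all narrow critics can still be badly wrong for a wide one. Bounds that approximate the kernel entry by entry have additive error, so they call for a dimension polynomial in $1/\varepsilon$ once the loss has fallen to $\varepsilon$.

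We determine how much the loss can depend on the width. The contributions are as follows.

- In Section 2.1, we give the best possible comparison between any two widths for Gaussian and Matérn kernels.
- In Section 2.2, we show that the loss saturates at width $\log^2(1/\varepsilon)$, independently of the dimension and of the hidden layers. This order is optimal for every finite mixture of Gaussian kernels, including the one used in [2]. For a single Gaussian kernel we find the exact constants. We also characterize the kernels for which a bounded width suffices.
- In Section 3, we show how to narrow a given critic, and we extend the comparison to weight clipping.

Section 4 discusses earlier work. All proofs are in Appendix A.

## 2 MMD GAN, Critic Width and Retention

Let $\mathbb P,\mathbb Q$ be probability measures on a measurable space $\mathcal X$, and put $\mu=\mathbb P-\mathbb Q$. To compare widths we need a kernel that is defined in every dimension. We take
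$$k(u,v)=\mathbb E\exp(-e^{S}\|u-v\|^2),\tag{1}$$
where $S$ is a real random variable. By Schoenberg's theorem [6], up to normalization and an additive constant these are all the nonconstant continuous radial kernels that are positive definite in every dimension. The Gaussian kernel has $S=0$. In the experiments of [2], $S$ takes five values.

The squared MMD of a critic $f:\mathcal X\to\mathbb R^h$ is
$$M_f=\iint k(f(x),f(y))\,d\mu(x)\,d\mu(y)\in[0,2].$$
The hidden layers are described by an arbitrary nonempty family $\Psi$ of measurable maps $\mathcal X\to\mathbb R^m$, and the output layer is linear. The MMD GAN loss at width $h$ is
$$L_h=\sup\{M_{A\psi}:\ \psi\in\Psi,\ A\in\mathbb R^{h\times m}\}.$$
Constraints on $A$ are treated in Section 3.1. We omit the autoencoder penalty of [2], which that paper reports to be unnecessary in practice.

Padding with zeros gives $L_1\le L_2\le\cdots$. Since $M_{A\psi}$ depends on $A$ only through $A^\top A$, the limit $L_\infty$ equals $L_m$. For $0<\varepsilon\le2$, define the *retention*
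$$R_h(\varepsilon)=\inf\{L_h/L_\infty:\ L_\infty\ge\varepsilon\},\qquad \ell=\log(4/\varepsilon).$$
The kernel is fixed, and the infimum is over all $\mathcal X,m,\Psi,\mathbb P,\mathbb Q$. We write $R_h(0)$ for the infimum subject to $L_\infty>0$.

### 2.1 Exact Comparison of Two Widths

For $a>0$ let $Z_a=\log(\chi_a^2/a)$. Its density is
$$p_a(z)=\kappa_a e^{-a\varphi(z)/2},\qquad \varphi(z)=e^z-1-z,\qquad \kappa_a=\frac{(a/2)^{a/2}e^{-a/2}}{\Gamma(a/2)}.\tag{2}$$
Stirling's formula gives $\kappa_a\sim\sqrt{a/4\pi}$. Up to bandwidth, the Matérn kernel of smoothness $q/2$ is (1) with $S=-Z_q$. The case $q=1$ is the Laplace kernel.

**Theorem 1.** *Let $j\le h$. Then*
$$L_h\le\frac{\kappa_h}{\kappa_j}\,L_j\quad\text{(Gaussian)},\qquad\quad L_h\le\frac{\kappa_h\,\kappa_{j+q}}{\kappa_j\,\kappa_{h+q}}\,L_j\quad\text{(Matérn)}.$$
*Both constants are best possible, already for linear critics on $\mathbb R^h$. In particular, $R_j(0)=0$ for the Gaussian kernel and $R_j(0)=\kappa_j/\kappa_{j+q}$ for the Matérn kernel.*

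The table gives rounded values for one output and for the widths used in [2].

| $h$ | 1 | 16 | 64 | 128 |
|---|---|---|---|---|
| Gaussian: $\sup L_h/L_1$ | 1 | 4.6 | 9.3 | 13.2 |
| Laplace: $\inf L_h/L_\infty$ | 0.658 | 0.970 | 0.992 | 0.996 |

With the Laplace kernel, a generator that minimizes $L_1$ is thus within a factor $\sqrt{2\pi/e}<1.53$ of optimal for every $L_h$ simultaneously.

### 2.2 Saturation of the Loss

For the Gaussian kernel, the gain in Theorem 1 grows like $\sqrt h$. Our main result shows that such a gain is possible only when the loss is exponentially small in $\sqrt h$.

**Theorem 2.** *There is a universal constant $C$ such that, for every kernel (1), every $h\ge 1$ and every $0<\varepsilon\le2$,*
$$R_h(\varepsilon)\ge(1+C\ell^2/h)^{-1/2}.$$
*For every finite mixture of Gaussian kernels there are $c,\varepsilon_0>0$ such that, for every $h\ge1$ and $0<\varepsilon\le\varepsilon_0$,*
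$$R_h(\varepsilon)\le(1+c\,\ell^2/h)^{-1/2}.$$

The constants can be found on both sides of the transition at $h\asymp\ell^2$.

**Theorem 3.** *Let $k$ be the Gaussian kernel, and let $\varepsilon\to0$.*

*(a) Uniformly over $h\ge8\ell^2/\pi^2$,*
$$1-R_h(\varepsilon)=(1+o(1))\,\frac{1-e^{-4\ell^2/(\pi^2h)}}{2}.$$

*(b) If $h=o(\ell^2)$, in particular if $h$ is fixed, then*
$$R_h(\varepsilon)=(1+o(1))\,\frac{\pi^2\kappa_h}{\ell}.$$

Fix a fraction $r$ with $(1+e^{-1/2})/2<r<1$; the lower limit is about $0.803$. By (a), the smallest width that always retains this fraction is
$$(1+o(1))\,\frac{4\log^2(1/\varepsilon)}{\pi^2\log\frac1{2r-1}}.$$
For $r=0.9$ the coefficient of $\log^2(1/\varepsilon)$ is about $1.82$.

Now suppose that $L_1=\delta\to0$. Theorem 2 forces $L_\infty\to0$. Since $L_\infty\ge\delta$, part (b) gives
$$L_\infty\le\Big(\sqrt{2e/\pi^3}+o(1)\Big)\,\delta\log\frac1\delta,\tag{3}$$
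and the constant, about $0.419$, is optimal. A generator that fools all scalar critics therefore fools the critics of every width, at the price of one logarithm.

The Laplace kernel does not pay this logarithm. The next theorem identifies all kernels with this property.

**Theorem 4.** *For a kernel (1), the following are equivalent.*

1. *$R_1(0)>0$.*
2. *$R_h(0)>0$ for some $h$.*
3. *$S$ has a density $\rho$ with $\sum_{n\in\mathbb Z}\sup_{[n,n+1)}\rho<\infty$.*

Every bounded unimodal density satisfies the third condition. It therefore holds for the rational quadratic kernels proposed for MMD GAN in [4]. It fails for every finite mixture of Gaussians.

## 3 Narrowing a Critic

The guarantee in Theorem 2 comes from an operation on individual critics: rescale by a bounded factor and apply a Gaussian matrix. The matrix can be absorbed into the output layer, so the hidden layers are untouched.

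**Theorem 5.** *There is a universal constant $C$ with the following property. Let $k$ be any kernel (1), and let $f:\mathcal X\to\mathbb R^h$ have $M_f=\varepsilon>0$. Then there is $t\in[-1,1]$ such that, for every $j\ge1$,*
$$\mathbb E\,M_{e^{t/2}Wf}\ \ge\ \varepsilon\,(1+C\ell^2/j)^{-1/2},$$
*where $W\in\mathbb R^{j\times h}$ has independent $N(0,1/j)$ entries.*

The proof compares two scales. On average, multiplying by $W$ blurs the logarithm of the bandwidth by about $j^{-1/2}$. As a function of the log-bandwidth, the squared MMD is bounded and analytic in a strip, and this prevents a peak of height $\varepsilon$ from being much narrower than $1/\ell$. The blur is harmless once $j\gg\ell^2$.

### 3.1 Weight Clipping

Let $L_h^{\beta}$ be the loss when the entries of $A$ are restricted to $[-\beta,\beta]$, as in the algorithm of [2]. Clipping of the hidden layers is already covered by the choice of $\Psi$.

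**Corollary 6.** *If $j$ divides $h$, then $L_j^{\beta\sqrt{h/j}}\le L_h^\beta$. Conversely, let $L_h^\beta=\varepsilon>0$. For every $j\ge1$ and $0<\delta<1$,*
$$L_j^{\beta'}\ge\varepsilon\,(1+C\ell^2/j)^{-1/2}-2\delta,\qquad \beta'=\beta\sqrt{\frac{2eh}{j}\log\frac{2jm}{\delta}}.$$

Under clipping, extra outputs have a second effect: they loosen the constraint by a factor $\sqrt{h/j}$. Up to the logarithm in $\beta'$, this is all they add to the loss once $j\gg\ell^2$.

## 4 Related Works

**Connection with WGAN:** WGAN is identified in [2] with the case of a linear kernel and $h=1$. For the linear kernel, the squared MMD is a sum over outputs. Hence $L_h^\beta=hL_1^\beta$, and width is exactly a rescaling. Our results measure how far radial kernels depart from this. Maximizing MMD over a family of kernels goes back to [7]. The closest study of output dimension is by Dai, Hang and Srivastava [8]. For a different discrepancy, they prove monotonicity in the width and an upper bound by a Wasserstein distance, and they report experimental gains from wide critics. We know of no earlier sharp comparison between widths for the MMD GAN loss.

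**Difference from Sliced Distances:** Averaging a one-dimensional MMD over directions gives an MMD with another kernel [9]. This is the turning bands construction of [10], and the proof of Theorem 1 starts from the same polar decomposition of the spectral measure. Riesz kernels are reproduced by slicing, with a constant that grows with the dimension [11]. To obtain a Gaussian kernel by slicing, one needs a different, dimension-dependent kernel on the line [12]. In our problem the narrow and wide critics must use the same kernel.

For $\Psi=\{\mathrm{id}\}$, inequality (3) is a quantitative Cramér–Wold theorem. The corresponding theorem for the Wasserstein distance [13] has an exponent that deteriorates with the dimension. Inequality (3) does not involve the dimension and needs no moment assumption.

**Dimension Reduction for Kernel Distances:** Random Fourier features [14] approximate the MMD between point sets with additive error [15], and the kernel distance between individual points with relative error [16]. Phillips and Tai [17] obtain almost relative error for point sets in a bounded domain. These are nonlinear embeddings that replace the kernel by an inner product, and their guarantees are two-sided. Theorem 5 uses the linear map of the Johnson–Lindenstrauss lemma [18], keeps the kernel, and gives the one-sided guarantee that a maximization needs. It depends on neither the number of points nor their diameter.

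**Analytic Tools:** The exact constants rest on two classical arguments for entire functions of exponential type. One is the interpolation method behind Bernstein's inequality, and the other is the extremal property of the Fejér kernel; see [19]. Lemma 9 proves the forms we use.

## 5 Discussion

The width that the MMD GAN loss needs is controlled by the kernel and by the size of the loss. With Gaussian kernels it grows like $\log^2(1/\varepsilon)$ in the worst case as the generator improves. With Matérn or rational quadratic kernels, one output retains a constant fraction throughout.

These statements concern the maximal value of the loss. They apply to empirical measures as well, but they do not say whether gradient ascent finds the maximum, and they do not address minibatch variance or test power. A wide critic may help with each of these. One quantitative question also remains. When $h/\ell^2$ tends to a limit in $(0,8/\pi^2)$, Theorem 2 gives the order of the retention, but we do not know its exact value.

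## Appendix A: Technical Proofs

The variables $S$ and $Z_h$ are always independent. On the line we write $\hat G(\xi)=\int G(t)e^{-i\xi t}\,dt$.

### A.1 Two Reductions to the Real Line

The *profile* of a critic $f:\mathcal X\to\mathbb R^h$ is the function $F(t)=M_{e^{t/2}f}$, $t\in\mathbb R$.

**Lemma 7.** *The profile extends continuously to the strip $|\operatorname{Im}t|\le\pi/2$. The extension is analytic in the interior and satisfies $|F|\le4$. For $W$ as in Theorem 5 and real $t$,*
$$\mathbb E\,M_{e^{t/2}Wf}=\mathbb E\,F(t+Z_j).\tag{4}$$
*In particular, if $f=A\psi$ with $\psi\in\Psi$, then $0\le F\le L_\infty$ on $\mathbb R$ and $L_j\ge\sup_t\mathbb E F(t+Z_j)$.*

*Proof.* We have
$$F(t)=\mathbb E\iint\exp\big(-e^{t+S}\|f(x)-f(y)\|^2\big)\,d\mu(x)\,d\mu(y).$$
On the strip $\operatorname{Re}e^t\ge0$, so the integrand has modulus at most $1$. The measure $|\mu|\otimes|\mu|$ has mass at most $4$. This proves the claims about the extension. For a fixed vector $v$, the variable $\|Wv\|^2$ has the law of $e^{Z_j}\|v\|^2$, so (4) follows from Fubini's theorem. ∎

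The next lemma supplies all our examples. Call $g$ a *bump* if $g(0)=1$ and $\hat g$ is smooth, even, nonnegative and compactly supported in $(-1,1)$. A bump is a real even Schwartz function with $g''(0)<0$ and $|g(x)|<1$ for $x\ne0$. Put $g_T(t)=g(Tt)$. For a bounded real function $G$, define
$$\Lambda_h(G)=\sup_t\mathbb E\,G^2(t+S+Z_h),\qquad \Lambda_\infty(G)=\sup_t\mathbb E\,G^2(t+S).$$

**Lemma 8.** *Let $G\ne0$ be a real Schwartz function with compactly supported $\hat G$. There is $b>0$ such that, for every $m$, some pair $\mathbb P,\mathbb Q$ on $\mathbb R^m$ with $\Psi=\{\mathrm{id}\}$ satisfies*
$$L_h=b^2\Lambda_h(G)\qquad(1\le h\le m).$$
*Moreover, $\Lambda_m(G)\to\Lambda_\infty(G)$ as $m\to\infty$. If $G=g_T$ for a bump $g$ and $T\ge T_0(g)$, one can take $b=e^{-\pi T/2}$.*

*Proof.* The density $p_2(t)=e^{t-e^t}$ has Fourier transform $\Gamma(1-i\xi)$, which never vanishes. Hence $G=p_2*v$, where $v$ is the real Schwartz function with $\hat v(\xi)=\hat G(\xi)/\Gamma(1-i\xi)$. Put $w=-v'$. Integration by parts gives
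$$G(t)=\int\exp(-e^{t-s})\,w(s)\,ds,\qquad\int w=0.$$
Take any $0<b\le2/\|w\|_1$. The positive and negative parts $bw_\pm$ have the same mass $\theta\le1$. Define
$$\mathbb P=\int N(0,2e^{-s}I_m)\,bw_+(s)\,ds+(1-\theta)N(0,I_m),$$
and define $\mathbb Q$ in the same way from $w_-$. Their characteristic functions differ by $b\,G(\log\|\omega\|^2)$ at every $\omega\neq0$.

On $\mathbb R^h$ the kernel (1) has the spectral representation
$$k(x,y)=\mathbb E\,e^{i\omega\cdot(x-y)},\qquad \omega=\sqrt{2h\,e^{S+Z_h}}\;u,\tag{5}$$
where $u$ is uniform on the unit sphere and independent of $(S,Z_h)$. So for a nonzero $A\in\mathbb R^{h\times m}$,
$$M_A=b^2\,\mathbb E\,G^2\big(\log(2h\|A^\top u\|^2)+S+Z_h\big).$$
Conditioning on $u$ shows that $M_A\le b^2\Lambda_h(G)$. If $h\le m$ and $A$ is a multiple of a coordinate projection, then $\|A^\top u\|$ is a constant that we may choose freely. This gives $L_h=b^2\Lambda_h(G)$. The convergence of $\Lambda_m(G)$ holds because $G^2$ is bounded and Lipschitz and $Z_m\to0$ in probability.

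Now let $G=g_T$ with $T\ge1$ and $\operatorname{supp}\hat g\subset[-r,r]$, $r<1$. Then
$$\hat w(\xi)=\frac{-i\xi\,\hat g(\xi/T)}{T\,\Gamma(1-i\xi)}.$$
We use the standard estimates
$$|\Gamma(1-i\xi)|^{-2}=\frac{\sinh\pi\xi}{\pi\xi}\le e^{\pi|\xi|},\qquad \Big|\frac{\Gamma'}{\Gamma}(1-i\xi)\Big|\le C(1+|\xi|).$$
They give $|\hat w|+|\hat w'|\le C_gTe^{\pi rT/2}$ on $[-rT,rT]$, which contains the support of $\hat w$. By the Cauchy–Schwarz inequality with weight $1+s^2$ and Plancherel's theorem,
$$\|w\|_1\le\|\hat w\|_2+\|\hat w'\|_2\le C'_g\,T^{3/2}e^{\pi rT/2}.$$
For large $T$ this is at most $2e^{\pi T/2}$. ∎

We record a consequence. Suppose that $S$ takes finitely many values, and let $\alpha$ be the largest of their probabilities. Then $\Lambda_\infty(g_T)\ge\alpha$ for every bump $g$. Choose $T$ so that $e^{-\pi T}\alpha=2\varepsilon$. For small $\varepsilon$, the examples of Lemma 8 then have $L_\infty\ge\varepsilon$ once $m$ is large. Letting $m\to\infty$ gives, for all $h$ and all $\varepsilon\le\varepsilon_0(g,\alpha)$,
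$$R_h(\varepsilon)\le\frac{\Lambda_h(g_T)}{\Lambda_\infty(g_T)},\qquad T=\frac1\pi\log\frac{\alpha}{2\varepsilon}\sim\frac\ell\pi.\tag{6}$$

### A.2 Proof of Theorem 1

We treat the Gaussian kernel as the case $q=\infty$. Let $r_h$ be the density of $S+Z_h$. For finite $q$, the variable $e^{S+Z_h}$ has the $F$-distribution with $(h,q)$ degrees of freedom, so $r_h(z)$ is proportional to $e^{hz/2}(q+he^z)^{-(h+q)/2}$. In all cases,
$$(\log r_h)'(z)=\frac{1-e^z}{2(1/h+e^z/q)}.$$
This has the sign of $-z$, and its absolute value is nondecreasing in $h$. Integrating from $0$ gives
$$\frac{r_h(z)}{r_h(0)}\le\frac{r_j(z)}{r_j(0)}\le1\qquad(j\le h).\tag{7}$$
For the Gaussian kernel, $r_h(0)=\kappa_h$. For finite $q$, formula (2) gives $r_h(0)=\int p_hp_q=\kappa_h\kappa_q/\kappa_{h+q}$.

Let $f$ be a critic of width $h$, and put
$$U(z)=\mathbb E_u\Big|\int\exp\big(i\sqrt{2he^z}\;u\cdot f(x)\big)\,d\mu(x)\Big|^2\ge0,$$
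with $u$ uniform on the unit sphere of $\mathbb R^h$. By (5), $M_f=\int Ur_h$.

Let $O$ be a uniformly random $j\times h$ matrix with orthonormal rows. For any unit vector $u'\in\mathbb R^j$, the vector $O^\top u'$ is uniform on the unit sphere of $\mathbb R^h$. Applying (5) in dimension $j$, and then (7), we get
$$L_j\ge\mathbb E\,M_{\sqrt{h/j}\,Of}=\int Ur_j\ge\frac{r_j(0)}{r_h(0)}\,M_f.$$
Taking the supremum over $f$ proves both inequalities.

For sharpness, fix a bump $g$. By (7), $T\Lambda_h(g_T)\le r_h(0)\|g\|_2^2$. Taking $t=0$ and using dominated convergence shows that this bound is the limit as $T\to\infty$. The same holds with $j$ in place of $h$. Lemma 8 with $m=h$ therefore gives examples with $L_h/L_j\to r_h(0)/r_j(0)$.

Finally, integrating (7) shows that $r_h(0)$ is nondecreasing in $h$. Its limit is $\kappa_q$ for finite $q$ and $\infty$ for the Gaussian kernel. This gives the values of $R_j(0)$. ∎

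### A.3 Proof of Theorem 5 and Corollary 6

Let $F$ be the profile of $f$, and put $H(z)=F(z)e^{-\ell z^2}$. Then $H(0)=\varepsilon$, while $H(x)\le2e^{-\ell}=\varepsilon/2$ for real $|x|\ge1$. So $H$ attains its maximum $H_*\ge\varepsilon$ over $\mathbb R$ at some $t\in[-1,1]$.

On the strip $|\operatorname{Im}z|\le\pi/2$ we have $|H|\le4e^{\ell\pi^2/4}\le H_*e^{\ell(1+\pi^2/4)}$. The three-lines theorem, applied to the upper and lower halves of the strip, gives
$$|H(x+iy)|\le H_*\exp\big((2/\pi+\pi/2)\,\ell|y|\big).$$
Note that $1/\ell\le1/\log2<\pi/2$ and $e^{2/\pi+\pi/2}<10$. Cauchy's estimate on discs of radius $1/\ell$ therefore gives $|H''|\le20\ell^2H_*$ on $\mathbb R$. Since $H'(t)=0$ and $F\ge H\ge0$ on $\mathbb R$,
$$F(t+z)\ge\varepsilon\,(1-10\ell^2z^2)_+\qquad(z\in\mathbb R).$$

By (4), it remains to bound $E=\mathbb E(1-10\ell^2Z_j^2)_+$ from below. Put $s=\ell^2/j$, and recall that $\kappa_j\asymp\sqrt j$.

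- The inequality $\varphi(z)\ge\min(z^2,|z|)/e$ and formula (2) give $\mathbb EZ_j^2\le C_1/j$. Hence $E\ge1-10C_1s$.
- The inequality $\varphi(z)\le z^2$ on $[-1,1]$ gives $p_j(z)\ge\kappa_je^{-1/2}$ for $|z|\le j^{-1/2}$. Integrating over $|z|\le\min(j^{-1/2},1/(4\ell))$ gives $E\ge c_1\min(1,s^{-1/2})$.

Here $C_1$ and $c_1$ are universal. Use the first bound when $s\le1/(20C_1)$ and the second otherwise. Then $E\ge(1+Cs)^{-1/2}$ for a universal $C$, which proves Theorem 5.

For the first claim of Corollary 6, let $A'\in\mathbb R^{j\times m}$ have entries bounded by $\beta\sqrt{h/j}$. Stacking $h/j$ copies of $\sqrt{j/h}\,A'$ gives a matrix with entries bounded by $\beta$ and the same MMD.

For the second claim, apply Theorem 5 to $f=A\psi$, where $A$ has entries bounded by $\beta$ and $M_f>0$. The entries of $e^{t/2}WA$ are centered Gaussians of variance at most $eh\beta^2/j$. By a union bound, they all lie in $[-\beta',\beta']$ except with probability at most $\delta$. The exceptional event contributes at most $2\delta$ to $\mathbb EM_{e^{t/2}Wf}$. Now let $M_f\to L_h^\beta$. ∎

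### A.4 Proof of Theorem 2

**Lower bound.** Suppose $L_\infty\ge\varepsilon$. Apply Theorem 5, with target width $h$, to critics with $M_f\to L_\infty$. The claim follows because $\log(4/L_\infty)\le\ell$.

**Upper bound.** Let $S$ take the distinct values $s_1,\dots,s_K$ with positive probabilities $\alpha_1,\dots,\alpha_K$, and let $\alpha=\max_i\alpha_i$. Constants may now depend on the kernel. Fix a bump $g$, and put
$$V(x)=\sum_i\alpha_i\,g^2(x+Ts_i).$$
Then $\Lambda_\infty(g_T)=\max V\in[\alpha,1]$ and $\Lambda_h(g_T)=\sup_x\mathbb EV(x+TZ_h)$. The density of $TZ_h$ is at most $D=\kappa_h/T$, so
$$\Lambda_h(g_T)/\Lambda_\infty(g_T)\le D\|g\|_2^2/\alpha\le C_2\sqrt h/T.\tag{8}$$

Choose $a,\delta>0$ with $(g^2)''\le-a$ on $[-\delta,\delta]$, and let $I_i=[-Ts_i-\delta,-Ts_i+\delta]$. These intervals move apart as $T\to\infty$, and $g$ is a Schwartz function. So for all large $T$ we have $V''\le-a\alpha_i/2$ on $I_i$. We also have $V\le\alpha-a'$ outside $\bigcup_iI_i$, for a fixed $a'>0$.

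Let $x_i$ maximize $V$ on $I_i$. Strong concavity on the intervals, together with the bound outside them, gives
$$V(x)\le\max V-c_2\min\Big(1,\min_i(x-x_i)^2\Big)\qquad(x\in\mathbb R).$$
For any $x$, with probability at least $1/2$ the point $x+TZ_h$ is at distance at least $1/(4KD)$ from every $x_i$. Hence
$$\Lambda_h(g_T)/\Lambda_\infty(g_T)\le1-c_3\min(1,T^2/h).\tag{9}$$
Use (8) when $T^2/h\ge2C_2^2$ and (9) otherwise. In both cases the ratio is at most $(1+c_4T^2/h)^{-1/2}$ for a small $c_4>0$. Now apply (6). ∎

### A.5 Proof of Theorem 3

**Lemma 9.** *Let $\Phi$ be entire, with $|\Phi(z)|\le e^{|\operatorname{Im}z|}$ on $\mathbb C$ and $0\le\Phi\le1$ on $\mathbb R$. Let $N$ be a standard normal variable.*

*(i) For $0<\sigma\le1$, we have $\Phi(0)-\mathbb E\Phi(\sigma N)\le\frac12(1-e^{-\sigma^2/2})$.*

*(ii) We have $\int_{\mathbb R}\Phi\ge2\pi\Phi(0)$.*

*Proof.* By the Paley–Wiener–Schwartz theorem, $\hat\Phi$ is supported in $[-1,1]$. By Cauchy's estimate, every derivative of $\Phi$ is bounded on $\mathbb R$.

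(i) The function $\eta(\xi)=1-e^{-\sigma^2\xi^2/2}$ is even, and it is convex on $[-1,1]$ because $\sigma\le1$. Expand it on this interval as $\sum_{n\in\mathbb Z}a_ne^{i\pi n\xi}$. Clearly $a_0\ge0$. For $n\ne0$, two integrations by parts give
$$a_n=\frac1{\pi^2n^2}\int_0^1\eta''(\xi)\big((-1)^n-\cos\pi n\xi\big)\,d\xi.$$
So the series converges absolutely, and $(-1)^na_n\ge0$. Evaluating it at $\xi=0$ and $\xi=1$ gives $\sum_{n\text{ even}}a_n=\eta(1)/2$.

We claim that
$$\Phi(0)-\mathbb E\Phi(\sigma N)=\sum_na_n\Phi(\pi n).$$
For a Schwartz function whose Fourier transform is supported in $[-1,1]$, this identity follows from Fourier inversion. Apply it to $\Phi((1-\delta)x)\,g(\delta x)$, where $g$ is a bump, and let $\delta\to0$ by dominated convergence. This proves the claim. Since $0\le\Phi\le1$, the right side is at most $\sum_{n\text{ even}}a_n=\eta(1)/2$.

(ii) We may assume that $\Phi$ is integrable. Then $\hat\Phi$ is continuous, so it vanishes at every nonzero integer. Hence $\sum_n\Phi(x+2\pi n)=\frac1{2\pi}\int\Phi$ for almost every $x$. All terms are nonnegative, so $\Phi\le\frac1{2\pi}\int\Phi$ almost everywhere, and everywhere by continuity. ∎

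**A limiting profile.** Take any sequence of widths $h_n$ and of instances with $L_\infty=\lambda_n\ge\varepsilon_n$, where $\varepsilon_n\to0$. Write $\varrho_n$ for the ratio $L_{h_n}/L_\infty$ in the $n$th instance. Put $\ell_n=\log(4/\varepsilon_n)$ and $\tau_n=2\ell_n/\pi$. Choose critics whose profiles $F_n$ satisfy $F_n(0)\ge(1-\frac1{nh_n})\lambda_n$, and set
$$\Phi_n(z)=F_n(z/\tau_n)/\lambda_n.$$
By Lemma 7, we have $0\le\Phi_n\le1$ on $\mathbb R$ and $|\Phi_n|\le e^{\ell_n}$ on the strip $|\operatorname{Im}z|\le\ell_n$. The same lemma gives
$$\varrho_n\ge\sup_x\mathbb E\,\Phi_n(x+\tau_nZ_{h_n}).\tag{10}$$
The three-lines theorem gives $|\Phi_n(z)|\le e^{|\operatorname{Im}z|}$ on this strip. In particular, the functions $\Phi_n''$ are uniformly bounded on $\mathbb R$.

By Montel's theorem, every subsequence has a further subsequence that converges locally uniformly on $\mathbb C$. The limit $\Phi$ satisfies the hypotheses of Lemma 9, and $\Phi(0)=1$. It suffices to prove the lower bounds on $\varrho_n$ along such subsequences.

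**Part (a).** Here $h_n\to\infty$ and $\operatorname{Var}Z_{h_n}\sim2/h_n$. Therefore
$$\sigma_n^2:=\tau_n^2\operatorname{Var}Z_{h_n}\sim\frac{8\ell_n^2}{\pi^2h_n}.$$
Passing to a subsequence, we may assume that $\sigma_n\to\sigma\in[0,1]$. Let $N_n$ be $Z_{h_n}$ standardized to mean $0$ and variance $1$. Then $N_n\to N$ in distribution. The variables $N_n^2$ are uniformly integrable because $\mathbb EN_n^2=\mathbb EN^2$. By Taylor's formula,
$$\frac{\Phi_n(0)-\mathbb E\Phi_n(\sigma_nN_n)}{\sigma_n^2}=-\mathbb E\Big[N_n^2\int_0^1(1-s)\,\Phi_n''(s\sigma_nN_n)\,ds\Big].$$
The right side converges to
$$J(\sigma)=-\mathbb E\Big[N^2\int_0^1(1-s)\,\Phi''(s\sigma N)\,ds\Big].$$
Put $d(\sigma)=(1-e^{-\sigma^2/2})/(2\sigma^2)$ and $d(0)=1/4$. Lemma 9(i) says that $J\le d$ on $(0,1]$, and continuity extends this to $0$.

In (10), choose $x=-\tau_n\mathbb EZ_{h_n}$. We have $1-\Phi_n(0)=o(\sigma_n^2)$, and $d$ is continuous and positive. It follows that
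$$1-\varrho_n\le(1+o(1))\,\sigma_n^2\,d(\sigma_n)=(1+o(1))\,\frac{1-e^{-4\ell_n^2/(\pi^2h_n)}}2.$$

For the reverse inequality, fix a bump $g_0$ and $0<\delta<1$. Then $g(x)=\cos((1-\delta)x)\,g_0(\delta x)$ is also a bump, and $\Lambda_\infty(g_T)=1$. With $\xi=2(1-\delta)T$ we have $g_T^2(t)\le\frac12(1+\cos\xi t)$. So (6) gives
$$R_h(\varepsilon)\le\tfrac12\big(1+|\mathbb Ee^{i\xi Z_h}|\big).$$
In the present range, $h\to\infty$ and $\xi/h\to0$ uniformly. The product formula for the Gamma function gives
$$|\mathbb Ee^{i\xi Z_h}|=\frac{|\Gamma(h/2+i\xi)|}{\Gamma(h/2)}=\prod_{n\ge0}\Big(1+\frac{\xi^2}{(h/2+n)^2}\Big)^{-1/2}=e^{-(1+o(1))\xi^2/h}.$$
Since $\xi\sim2(1-\delta)\ell/\pi$ and $\delta$ is arbitrary, part (a) follows.

**Part (b).** Take $x=0$ in (10) and use (2). This gives
$$\frac{\tau_n\varrho_n}{\kappa_{h_n}}\ge\int\Phi_n(y)\exp\big(-h_n\varphi(y/\tau_n)/2\big)\,dy.$$
The exponential factor tends to $1$ pointwise because $h_n=o(\tau_n^2)$. By Fatou's lemma and Lemma 9(ii), the lower limit of the right side is at least $2\pi$. Thus $\varrho_n\ge(1-o(1))\pi^2\kappa_{h_n}/\ell_n$.

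Conversely, (6) and the bound $p_h\le\kappa_h$ give $R_h(\varepsilon)\le\kappa_h\|g\|_2^2/T$ for every bump $g$ and all small $\varepsilon$. Taking $\hat g$ close to $\pi\mathbf 1_{[-1,1]}$ makes $\|g\|_2^2$ as close to $\pi$ as we wish. Since $T\sim\ell/\pi$, part (b) follows. ∎

### A.6 Proof of Theorem 4

The implication $1\Rightarrow2$ is trivial.

**($3\Rightarrow1$).** Let $f=A\psi$ be a critic of any width, and let $F^\circ\ge0$ be its profile for the *Gaussian* kernel. For the kernel $k$ we then have
$$M_f=\int F^\circ\rho\le\Big(\sum_n\sup_{[n,n+1)}\rho\Big)\,\sup_t\int_t^{t+1}F^\circ.$$
The density of $S+Z_1$ is continuous and positive, so it is at least some $a>0$ on $[0,1]$. By Lemma 7,
$$L_1\ge\sup_t\mathbb E\,F^\circ(t+S+Z_1)\ge a\sup_t\int_t^{t+1}F^\circ.$$
Together these bound $M_f$ by a multiple of $L_1$ that depends only on the kernel.

**($2\Rightarrow3$).** Let $R=R_h(0)>0$, and let $\nu$ be the law of $S$. Define
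$$\rho(t)=\liminf_{r\downarrow0}\frac{\nu([t-r,t+r])}{2r}\in[0,\infty].$$
Fix a bump $g$ and a number $a>0$ with $g\ge3/4$ on $[-a,a]$. Choose points $t_n\in[n,n+1)$ for finitely many integers $n$, and put
$$G_T(t)=\sum_ng(T(t-t_n)).$$
By Lemma 8, $\Lambda_h(G_T)\ge R\,\Lambda_\infty(G_T)$.

As $T\to\infty$, the finite measures $TG_T^2(t)\,dt$ converge weakly to $\|g\|_2^2\sum_n\delta_{t_n}$, because the cross terms tend to zero in $L^1$. The translates of $p_h$ are uniformly bounded and uniformly Lipschitz, so their integrals converge uniformly in the translation. Averaging over $S$ cannot increase a supremum over translations. Hence
$$\limsup_{T\to\infty}T\Lambda_h(G_T)\le\|g\|_2^2\,\sup_t\sum_np_h(t_n-t)\le C_{g,h}.$$
The constant $C_{g,h}$ does not depend on the chosen points, since $p_h$ is bounded, integrable and unimodal.

On the other hand, for large $T$ the intervals $[t_n-a/T,t_n+a/T]$ are disjoint, and $G_T\ge1/2$ on each of them. So
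$$\liminf_{T\to\infty}T\Lambda_\infty(G_T)\ge\frac a2\sum_n\rho(t_n).$$
Taking the supremum over all choices of points gives
$$\sum_{n\in\mathbb Z}\ \sup_{[n,n+1)}\rho\le\frac{2C_{g,h}}{aR}.$$
In particular, $\rho$ is finite everywhere. A singular positive measure has infinite symmetric derivative almost everywhere with respect to itself [20, Theorem 7.15]. So $\nu$ has no singular part. By Lebesgue's differentiation theorem, $\rho$ is a density of $\nu$. ∎
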